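# How many objectives must pass the Armijo test? Sharp quorums for strongly convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mita, Fukuda and Yamashita introduced a line search that accepts a step once $q$ of the $m$ objectives pass the Armijo test. To prove convergence, they added a nonmonotone test on all objectives. We ask when this safeguard can be removed. For smooth strongly convex objectives with condition numbers at most $\kappa_1,\dots,\kappa_m$ and Armijo constant $\delta$, we prove that convergence is guaranteed over their class of search directions if and only if
$$q\ \ge\ \sum_{i=1}^m\frac{(1-\delta)\kappa_i}{(1-\delta)\kappa_i+\delta}.$$
For the steepest descent direction and a common bound $\kappa>1$, this threshold remains sharp except for at most one integer $q$: every other quorum below it admits an attracting cycle of noncritical points. For the Newton method with unit initial step and $\kappa>2$, the same holds with $\kappa-1$ in place of $\kappa$. For $\kappa\le2$, the Newton method converges linearly with every quorum. For general directions, we also characterize all convergent rules defined by a fixed family of sets of objectives.

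**Keywords:** multiobjective optimization, nonmonotone line search, steepest descent method, Newton method, Pareto optimality, attracting cycles.

## 1 Introduction

The multiobjective steepest descent method [3] and Newton method [2] compute a common descent direction and then backtrack until each objective satisfies an Armijo inequality. A single objective with large curvature can therefore force short steps. The largest Lipschitz constant of the gradients enters the complexity bounds [4], and badly scaled objectives are a known cause of slow convergence [1].

Mita, Fukuda and Yamashita [7, Algorithm 5] considered a remedy with no scalar counterpart: accept the step when a prescribed number of objectives pass the test, whichever they are. We call this number the *quorum*. They observed that the set of passing objectives may keep changing, and so they also imposed a max-type or average-type condition on every objective. The convergence proof for the resulting hybrid-type method uses only this safeguard. However, the best-performing method in their experiments runs its first 30 iterations without it, using the quorum $\lceil m/2\rceil$.

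The closest later work is by Pinheiro and Grapiglia [9]. They retain the quorum and allow much more general safeguards, but every objective must still satisfy an Armijo inequality up to tolerances whose averages vanish. Their complexity bound does not depend on the quorum. Oliveira and Takahashi [8] use single-objective line searches within a different, incremental method. To our knowledge, the convergence of the quorum rule itself has not been analyzed.

In this work, we determine how large the quorum must be when the objectives are smooth and strongly convex. For the general directions of [7], we obtain an exact threshold. It depends only on the Armijo constant and the individual condition numbers, and not on the relative scales of the objectives. We then consider the steepest descent and Newton directions under a common bound $\kappa>1$ on the condition numbers. For both, we find the exact fraction of objectives that must pass, and we decide all quorums but at most one for each $m$. The counterexamples fail on open sets of starting points. For the Newton method, the required fraction jumps at $\kappa=2$ from zero to more than $1-\delta$.

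The question resembles one from voting theory. Greenberg [6] proved that, with $m$ voters having convex continuous preferences on an $n$-dimensional compact convex set, a $q$-majority equilibrium always exists exactly when $q>mn/(n+1)$. Our threshold is independent of the dimension, because the Armijo test and strong convexity allow gains and losses to be compared. Our counterexamples rotate the passing objectives as in Condorcet's paradox. They also follow the known strategy of prescribing a cycle and then fitting functions to it, used for the heavy-ball method in [5].

Section 2 fixes the notation, and Section 3 states the line search. Section 4 gives the exact threshold for general directions. Section 5 treats the steepest descent and Newton methods, and Section 6 treats other acceptance rules. Section 7 discusses some consequences, including the cost of the safeguard. Section 8 concludes.

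## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Vector inequalities are componentwise, and $A\preceq B$ means that $B-A$ is positive semidefinite. We write $e_j$ for the coordinate vectors and $\Delta$ for the unit simplex of $\mathbb R^m$. A subscript $\lambda\in\Delta$ denotes a convex combination, as in $F_\lambda:=\sum_i\lambda_iF_i$ and $\sigma_\lambda:=\sum_i\lambda_i\sigma_i$.

### 2.1 The multiobjective optimization problem

We study
$$\min_{x\in\mathbb R^n}\ F(x):=(F_1(x),\dots,F_m(x))^\top \tag{1}$$
under the following standing assumption.

**Assumption 2.1.** *Each $F_i$ is twice continuously differentiable, and there are $\sigma_i>0$ and $\kappa_i\ge1$ such that $\sigma_iI\preceq\nabla^2F_i(x)\preceq\kappa_i\sigma_iI$ for all $x$.*

We put $L_i:=\kappa_i\sigma_i$ and $\sigma_{\min}:=\min_i\sigma_i$. A point $x$ is *Pareto optimal* if no $y$ satisfies $F(y)\le F(x)$ and $F(y)\neq F(x)$. It is *Pareto critical* if no $d$ satisfies $JF(x)d<0$, or equivalently, if $\nabla F_\lambda(x)=0$ for some $\lambda\in\Delta$. By strong convexity,
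$$y\ne x,\quad F(y)\le F(x)\quad\Longrightarrow\quad JF(x)(y-x)<0. \tag{2}$$
Hence every critical point is Pareto optimal.

### 2.2 Search directions

Consider the subproblem
$$\min_{d\in\mathbb R^n}\ \max_{i=1,\dots,m}\Big(\nabla F_i(x)^\top d+\tfrac12d^\top B_id\Big). \tag{3}$$
Its solution and optimal value are denoted by $d_{\rm sd}(x)$ and $\theta_{\rm sd}(x)$ when $B_i=I$, and by $d_{\rm N}(x)$ and $\theta_{\rm N}(x)$ when $B_i=\nabla^2F_i(x)$. In either case, the optimality conditions give $\lambda\in\Delta$, supported on the indices attaining the maximum, such that the solution $d$ and the value $\theta$ satisfy
$$\nabla F_\lambda(x)+B_\lambda d=0,\qquad \theta=-\tfrac12d^\top B_\lambda d. \tag{4}$$
The function $\theta_{\rm sd}$ is continuous and vanishes exactly at the critical points [3, Lemma 1]. We use the class of directions from [7, Assumption 3.1].

**Assumption 2.2.** *There are $\Gamma_1,\Gamma_2>0$ such that, for all $k$,*
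$$\max_i\nabla F_i(x^k)^\top d^k\le-\Gamma_1|\theta_{\rm sd}(x^k)|,\qquad \|d^k\|^2\le\Gamma_2|\theta_{\rm sd}(x^k)|.$$

By (4), the direction $d_{\rm sd}$ satisfies this with $\Gamma_1=\Gamma_2=2$. The direction $d_{\rm N}$ satisfies it with $\Gamma_1=1/\max_iL_i$ and $\Gamma_2=2/\sigma_{\min}^2$ [7, Proposition 5.2].

## 3 Line search with a quorum

Fix $\delta\in(0,1)$. We say that $F_i$ *passes* the step $s$ at $x$ if
$$F_i(x+s)\le F_i(x)+\delta\nabla F_i(x)^\top s, \tag{5}$$
and that it *fails* otherwise. It passes *strictly* if (5) is strict. The test is unchanged when $F_i$ is multiplied by a positive constant. The following is Algorithm 5 of [7], with its stepsize rule read as the usual backtracking.

> **Algorithm 1: Line search with a quorum**
>
> 1. Take $x^0\in\mathbb R^n$, $\delta,\rho\in(0,1)$ and $\mu>0$. Let $k=0$.
> 2. Stop if $x^k$ is Pareto critical.
> 3. Take $d^k$ as in Assumption 2.2 and a quorum $m_k\in\{1,\dots,m\}$.
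> 4. Let $\alpha_k$ be the first $\alpha$ among $\mu,\mu\rho,\mu\rho^2,\dots$ such that at least $m_k$ objectives pass $\alpha d^k$ at $x^k$.
> 5. Let $s^k=\alpha_kd^k$ and $x^{k+1}=x^k+s^k$. Increase $k$ by one and go to Step 2.

The *steepest descent method* is Algorithm 1 with $d^k=d_{\rm sd}(x^k)$. The *Newton method* is Algorithm 1 with $d^k=d_{\rm N}(x^k)$ and $\mu=1$. We say that a run *converges* if it stops or its iterates tend to a Pareto optimal point.

**Lemma 3.1.** *Let $L_{(1)}\le\dots\le L_{(m)}$ be the ordered values of the $L_i$. Step 4 is well defined, and*
$$\alpha_k\ge\min\Big\{\mu,\ \frac{2\rho(1-\delta)\Gamma_1}{\Gamma_2L_{(m_k)}}\Big\}.$$

*Proof.* Assumption 2.2 gives $-\nabla F_i(x^k)^\top d^k\ge(\Gamma_1/\Gamma_2)\|d^k\|^2$. By Taylor's theorem, $F_i$ passes $\alpha d^k$ whenever $\alpha\le2(1-\delta)\Gamma_1/(\Gamma_2L_i)$. □

Our thresholds are expressed through
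$$D:=\frac{\delta}{1-\delta},\qquad \tau(t):=\frac{t}{t+D}=\frac{(1-\delta)t}{(1-\delta)t+\delta}\quad(t\ge0).$$

## 4 Global convergence and the exact quorum

We first compare what an objective gains when it passes with what it can lose when it fails. The parameter $\zeta$ lets us treat general and Newton directions together.

**Lemma 4.1.** *Consider a run of Algorithm 1 with $\zeta=0$, or a run of the Newton method with $\zeta=1$. Put*
$$\tau_i:=\tau(\kappa_i-\zeta),\qquad w_i:=\frac{2}{\sigma_i(\kappa_i-\zeta+D)}.$$
*There is $c>0$ such that, for all $i$ and $k$,*
$$w_i\big(F_i(x^{k+1})-F_i(x^k)\big)\le\begin{cases}(\tau_i-1)\|s^k\|^2&\text{if $F_i$ passes $s^k$},\\ (\tau_i-c)\|s^k\|^2&\text{in any case}.\end{cases}$$

*Proof.* Write $s=s^k$ and $\gamma=-\nabla F_i(x^k)^\top s$. Then
$$-\gamma+\frac{\sigma_i}{2}\|s\|^2\le F_i(x^{k+1})-F_i(x^k)\le-\gamma+\frac{\kappa_i\sigma_i}{2}\|s\|^2. \tag{6}$$
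If $F_i$ passes, the middle term is at most $-\delta\gamma$. The left inequality then gives $(1-\delta)\gamma\ge\sigma_i\|s\|^2/2$. So the middle term is at most $-D\sigma_i\|s\|^2/2$, which is the first bound.

The second bound follows from (6), with $c=c_0\min_iw_i$, once we know that $\gamma\ge(\zeta\sigma_i/2+c_0)\|s\|^2$ for a constant $c_0>0$. For $\zeta=0$, this holds with $c_0=\Gamma_1/(\mu\Gamma_2)$. For the Newton method, (3) and (4) give
$$\nabla F_i(x^k)^\top d^k+\frac{\sigma_i}{2}\|d^k\|^2\le\theta_{\rm N}(x^k)\le-\frac{\sigma_{\min}}2\|d^k\|^2.$$
Since $\alpha_k\le1$, we may take $c_0=\sigma_{\min}/2$. □

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, and that $m_k\ge q$ for all $k$, where $q\in\{1,\dots,m\}$.*

*(a) If $q\ge\sum_i\tau(\kappa_i)$, every run of Algorithm 1 converges.*

*(b) If $q\ge\sum_i\tau(\kappa_i-1)$, every run of the Newton method converges.*

*Proof.* Consider an infinite run. Take $\zeta=0$ in (a) and $\zeta=1$ in (b), and let $\Phi:=\sum_iw_iF_i$. Apply the first bound of Lemma 4.1 to $q$ passing objectives and the second to the others. This yields
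$$\Phi(x^{k+1})\le\Phi(x^k)-\Big(q-\sum_i\tau_i+(m-q)c\Big)\|s^k\|^2. \tag{7}$$
The coefficient in parentheses is positive when $q<m$. It is also positive when $q=m$, since each $\tau_i<1$.

As $\Phi$ is strongly convex, $\{x^k\}$ is bounded and $\sum_k\|s^k\|^2<\infty$. Lemma 3.1 gives $d^k\to0$, so
$$\Gamma_1|\theta_{\rm sd}(x^k)|\le\|\nabla F_1(x^k)\|\,\|d^k\|\to0.$$
Thus all accumulation points are critical.

By (6), the increases of each $F_i$ along the run are summable. Since $F_i$ is bounded below, $\{F_i(x^k)\}$ converges. All accumulation points therefore have the same value of $F$, and (2) shows that they coincide. □

For the converse, we fit quadratics to a prescribed closed polygon. One additional variable per objective gives enough freedom to choose the slopes along its edges.

**Lemma 4.2.** *Let $y^0,\dots,y^N=y^0\in\mathbb R^r$ satisfy $p^k:=y^{k+1}-y^k\ne0$, and let $\zeta\in\{0,1\}$. For $i=1,\dots,m'$, let $A_i\succeq I$ and $P_i\subseteq\{0,\dots,N-1\}$. Put $c_{ik}:=(p^k)^\top A_ip^k$ and suppose that*
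$$E_i:=\sum_{k\notin P_i}\big(c_{ik}-\zeta\|p^k\|^2\big)-D\sum_{k\in P_i}c_{ik}>0\quad\text{for all }i. \tag{8}$$
*Then there are $z^0,\dots,z^N=z^0\in\mathbb R^{m'}$ such that, for all small $\eta>0$, the points $x^k:=(y^k,\eta z^k)$, the steps $s^k:=x^{k+1}-x^k$, and the quadratics*
$$Q_i(y,z):=\tfrac12y^\top A_iy+\tfrac12\|z\|^2+z_i/\eta$$
*have the following properties.*

1. *$\nabla Q_i(x^k)^\top s^k+\frac\zeta2\|s^k\|^2<0$ for all $i$ and $k$.*
2. *If $k\in P_i$, then $Q_i$ strictly passes $s^k$ at $x^k$.*
3. *If $k\neq0$ and $t\ge1/\rho$, then every $Q_i$ fails $ts^k$ at $x^k$.*

*Proof.* Define $\underline\gamma_{ik}:=c_{ik}/(2(1-\delta))$ for $k\in P_i$, and $\underline\gamma_{ik}:=\zeta\|p^k\|^2/2$ otherwise. Then
$$\underline\gamma_{ik}\le\frac{c_{ik}}{2(1-\delta)},\qquad \frac12\sum_kc_{ik}-\sum_k\underline\gamma_{ik}=\frac{E_i}2>0.$$
Increase each $\underline\gamma_{ik}$ with $k\ne0$ slightly, and assign the remaining surplus to $k=0$. This gives numbers $\gamma_{ik}>\underline\gamma_{ik}$ with
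$$\sum_k\gamma_{ik}=\frac12\sum_kc_{ik},\qquad \gamma_{ik}<\frac{c_{ik}}{2\rho(1-\delta)}\quad(k\ne0).$$
Since the polygon is closed, $\sum_k(y^k)^\top A_ip^k=-\frac12\sum_kc_{ik}$. Hence the recursion
$$z^0=0,\qquad z_i^{k+1}=z_i^k-\gamma_{ik}-(y^k)^\top A_ip^k$$
ends with $z^N=0$. As $\eta\to0$,
$$-\nabla Q_i(x^k)^\top s^k\to\gamma_{ik},\qquad (s^k)^\top\nabla^2Q_i\,s^k\to c_{ik},\qquad\|s^k\|\to\|p^k\|.$$
For $t>0$, a quadratic $Q$ passes $ts$ at $x$ exactly when $t\,s^\top\nabla^2Q\,s\le-2(1-\delta)\nabla Q(x)^\top s$. All three properties now follow from the strict bounds on $\gamma_{ik}$. □

**Theorem 4.2.** *Fix $\delta,\rho,\mu$, numbers $\kappa_1,\dots,\kappa_m\ge1$, and an integer $q$ with $1\le q<\sum_i\tau(\kappa_i)$. There are quadratic objectives satisfying Assumption 2.1 with these $\kappa_i$, and directions satisfying Assumption 2.2, for which Algorithm 1 with $m_k=q$ cycles through noncritical points.*

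*Proof.* Put $\tau_i=\tau(\kappa_i)$ and $\pi_i:=q\tau_i/\sum_j\tau_j<\tau_i$. The vector $\pi$ lies in $[0,1]^m$ and its entries sum to $q$. It is therefore a convex combination of indicator vectors of $q$-element sets. Approximating the coefficients by rationals, we obtain $q$-element sets $S_1,\dots,S_r$, possibly repeated, such that each $i$ belongs to $n_i<\tau_ir$ of them.

Use the polygon $0,e_1,0,e_2,\dots,0,e_r,0$. Let $A_i$ be diagonal, with $j$th entry $1$ if $i\in S_j$ and $\kappa_i$ otherwise. Let $P_i$ contain the two steps along $e_j$ exactly when $i\in S_j$. With $\zeta=0$,
$$E_i=2\big((r-n_i)\kappa_i-Dn_i\big)=2(\kappa_i+D)(\tau_ir-n_i)>0.$$
Apply Lemma 4.2, and take $F_i=Q_i$ and $d^k=s^k/\mu$, extended periodically. Each $d^k$ is a common descent direction, so no $x^k$ is critical. Assumption 2.2 holds because there are finitely many pairs $(x^k,d^k)$. At least $q$ objectives pass the first trial step at every iteration. □

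## 5 Steepest descent and Newton methods

Theorem 4.2 uses the freedom in Assumption 2.2, so a particular direction might need a smaller quorum. This happens in a strong form for the Newton method on well-conditioned problems. In the remaining cases with a common bound $\kappa>1$, Theorem 4.1 can be improved by at most one objective.

### 5.1 The Newton method with condition numbers at most two

For one objective with condition number below two, it is elementary that a full Newton step contracts the gradient. We need a multiobjective version that also covers damped steps. Define
$$\nu(x):=\min_{\lambda\in\Delta}\frac{\|\nabla F_\lambda(x)\|}{\sqrt{\sigma_\lambda}}.$$
This function is continuous and vanishes exactly at the critical points. It is coercive, because $\|\nabla F_\lambda(x)\|\ge\sigma_\lambda\|x\|-\|\nabla F_\lambda(0)\|$.

**Lemma 5.1.** *Suppose that $\kappa_i\le2$ for all $i$, and let $d=d_{\rm N}(x)$. Then $\sqrt{\sigma_{\min}}\|d\|\le\nu(x)$. For each $\alpha\in(0,1)$, there is $c_\alpha<1$, depending only on $\alpha$, such that $\nu(x+\alpha d)\le c_\alpha\nu(x)$. Moreover, $\nu(x+d)\le c_1(x,d)\nu(x)$, where*
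$$c_1(x,d):=\max_i\frac1{\sigma_i}\int_0^1\|\nabla^2F_i(x+td)-\nabla^2F_i(x)\|\,dt<1.$$

*Proof.* Each integrand is continuous, is at most $\sigma_i$, and vanishes at $t=0$. Thus $c_1<1$ for every pair $(x,d)$. We may assume that $x$ is not critical. Write $\nu=\nu(x)$, $\nu^+=\nu(x+\alpha d)$ and $b=\sqrt{2|\theta_{\rm N}(x)|}$. We derive two estimates.

For the first, take $\lambda$ from (4) and put
$$u=\sqrt{\sigma_\lambda}\,d,\qquad H=\frac{\nabla^2F_\lambda(x)}{\sigma_\lambda},\qquad\bar H=\frac1{\sigma_\lambda}\int_0^1\nabla^2F_\lambda(x+t\alpha d)\,dt.$$
Both matrices have spectrum in $[1,2]$, and $b^2=u^\top Hu$. Hence $\xi:=\|u\|/b$ lies in $[1/\sqrt2,1]$, and $\nu^2\le\|Hu\|^2\le2b^2$. Also,
$$\nu^+\le\|(H-\alpha\bar H)u\|\le\varphi(\alpha):=\big\|(H-\tfrac32\alpha I)u\big\|+\tfrac\alpha2\|u\|. \tag{9}$$
The function $\varphi$ is convex. From $H^2\preceq3H-2I$, we obtain
$$\varphi(\alpha)/b\le\sqrt{3(1-\alpha)-(2-\tfrac94\alpha^2)\xi^2}+\tfrac12\alpha\xi.$$
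For $\alpha=1$, the right side equals $\xi$. For $\alpha=1/2$ and $\alpha=2/3$, it decreases in $\xi$ on $[1/\sqrt2,1]$, so it is at most $(2-\alpha)/\sqrt2$. Therefore
$$\varphi(1/2)\le1.07\,b,\qquad\varphi(2/3)\le0.95\,b,\qquad\varphi(1)\le b. \tag{10}$$

For the second estimate, let $\lambda'$ attain the minimum defining $\nu(x)$. Put $g=\nabla F_{\lambda'}(x)/\sqrt{\sigma_{\lambda'}}$ and $v=g+\sqrt{\sigma_{\lambda'}}\,d$. By (3),
$$\|v\|^2=\nu^2+2\nabla F_{\lambda'}(x)^\top d+\sigma_{\lambda'}\|d\|^2\le\nu^2-b^2\le\nu^2/2. \tag{11}$$
In particular, $\sqrt{\sigma_{\min}}\|d\|\le\|u\|\le b\le\nu$. Integrating the Hessian of $F_{\lambda'}$ along the step gives a symmetric matrix $M$ with $\alpha I\preceq M\preceq2\alpha I$ and
$$\nu^+\le\|(I-M)g+Mv\|. \tag{12}$$

If $\alpha<1/2$, then (11) and (12) yield
$$\begin{aligned}(\nu^+)^2&\le g^\top(I-M)g+v^\top Mv-(v-g)^\top M(I-M)(v-g)\\&\le\big(1-\alpha(1-2\alpha)(1-1/\sqrt2)^2\big)\nu^2.\end{aligned}$$

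Next let $1/2\le\alpha\le2/3$. If $b\le0.9\nu$, then (9), (10) and convexity give $\nu^+\le0.97\nu$. Otherwise, (11) gives $\|v\|\le0.44\nu$. Since $\|I-M\|\le1-\alpha$, (12) then gives $\nu^+\le(1-\alpha+0.88\alpha)\nu\le0.94\nu$.

For $2/3<\alpha<1$, the claim follows from (10), convexity and $b\le\nu$. For $\alpha=1$, (9) gives $\nu^+\le\|H-\bar H\|\,\|u\|\le c_1(x,d)\nu$. □

**Theorem 5.1.** *Suppose that Assumption 2.1 holds with $\kappa_i\le2$ for all $i$. For any quorums $m_k$, the Newton method stops or converges R-linearly to a Pareto optimal point.*

*Proof.* By Lemma 5.1, $\nu(x^k)$ is nonincreasing and the pairs $(x^k,d^k)$ stay in a compact set. The continuous function $c_1$ has a maximum below one on that set. By Lemma 3.1, only finitely many stepsizes occur. Thus $\nu(x^{k+1})\le c\,\nu(x^k)$ for some $c<1$. Since $\|s^k\|\le\nu(x^k)/\sqrt{\sigma_{\min}}$, the iterates converge R-linearly to a zero of $\nu$. □

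### 5.2 A family of closed polygons

An *attracting cycle* is a periodic run of noncritical points that is approached by every run starting sufficiently close to it. In our examples, $F_m$ determines the search direction, and the other objectives come from Lemma 4.2. The iterates move outward along a coordinate axis and then return toward the origin, turning to the next axis as the steps become small.

Let $1\le q\le m-1$, $r:=\max\{2,m-1\}$ and $e_{r+1}:=e_1$. Take $\omega\in(-1,1)\setminus\{0\}$, $\Lambda<-1$ and an odd integer $J\ge1$. Put $T:=|\Lambda|^J$. Let $K$ be the smallest positive even integer with $|\omega|^KT\le1$, and put $\bar\omega:=\operatorname{sgn}(\omega)T^{-1/K}$.

For $j=1,\dots,r$, *block $j$* consists of the points $\Lambda^{-J}e_j,\dots,\Lambda^{-1}e_j$, followed by
$$\bar\omega^{\,l}\Big(\cos\frac{\pi l}{2K}\,e_j-\sin\frac{\pi l}{2K}\,e_{j+1}\Big),\qquad l=0,\dots,K-1. \tag{13}$$
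For $l=K$, formula (13) gives $\Lambda^{-J}e_{j+1}$, the first point of the next block. The blocks therefore form a closed polygon $y^0,\dots,y^N=y^0$ in $\mathbb R^r$. The steps leaving the first $J$ points of a block are *outward*, and the others are *inward*. Step $0$ is outward.

The vertices are distinct. Indeed, points (13) with different $l$ have different norms, and those with the same $l$ and different $j$ have nonpositive inner product. Those with $0<l<K$ lie off the axes. If $J=1$, every vertex has the form (13) with $0\le l\le K$, so distinct vertices satisfy
$$\|y^k-y^{k'}\|\ge(1-|\bar\omega|)\max\{\|y^k\|,\|y^{k'}\|\}. \tag{14}$$

With $\omega$ fixed, we let $T\to\infty$ in one of two ways. For steepest descent, $J=1$ and $\Lambda\to-\infty$. For the Newton method, $\Lambda$ is fixed and $J\to\infty$. In both cases, $K\to\infty$ and $\bar\omega\to\omega$. The $l$th inward step has norm at most $2|\bar\omega|^l$ and tends to $(\omega-1)\omega^le_j$. Dominated convergence and summation of geometric series show that, within block $j$,
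$$\sum_{\rm inward}p^k(p^k)^\top\to b_{\rm in}e_je_j^\top,\qquad\sum_{\rm outward}p^k(p^k)^\top\to b_{\rm out}e_je_j^\top. \tag{15}$$
Here $b_{\rm in}=(1-\omega)/(1+\omega)$. We have $b_{\rm out}=1$ in the first case and $b_{\rm out}=(\Lambda-1)/(\Lambda+1)$ in the second. Put $\beta:=b_{\rm out}/(b_{\rm in}+b_{\rm out})$.

**Lemma 5.2.** *Let $a\ge1$ and $\zeta\in\{0,1\}$. Suppose that one of the following holds:*
$$\text{(I)}\ \ m\tau(a-\zeta)-q>\tau(a-\zeta),\qquad\text{(II)}\ \ m\tau(a-\zeta)-q>\frac{\beta(a-\zeta+aD)-D}{a-\zeta+D}.$$
*For large $T$, there are sets $P_i$ and diagonal matrices $A_i$ with diagonal entries in $\{1,a\}$, for $i=1,\dots,m-1$, that satisfy (8). Each outward step belongs to $q$ of the sets. Each inward step belongs to $q$ of them in case (I), and to $q-1$ in case (II).*

*Proof.* Let $t_{ij}\in\{1,\dots,m-1\}$ be congruent to $i+j$ modulo $m-1$. For fixed $j$, each value occurs once. For fixed $i$, each value occurs $r/(m-1)$ times. Put $Z:=r(b_{\rm in}+b_{\rm out})/(m-1)$.

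In case (I), if $t_{ij}\le q$, put all steps of block $j$ in $P_i$ and set $(A_i)_{jj}=1$. Otherwise, put none of them in $P_i$ and set $(A_i)_{jj}=a$. By (15),
$$E_i/Z\to(m-1-q)(a-\zeta)-qD=(a-\zeta+D)\big((m-1)\tau(a-\zeta)-q\big)>0.$$

In case (II), change this choice only when $t_{ij}=q$. There, put just the outward steps in $P_i$ and set $(A_i)_{jj}=a$. Then
$$\begin{aligned}E_i/Z\to{}&(m-1-q)(a-\zeta)-(q-1)D+(1-\beta)(a-\zeta)-\beta aD\\={}&(a-\zeta+D)\big(m\tau(a-\zeta)-q\big)+D-\beta(a-\zeta+aD)>0.\end{aligned}$$
□

Lemma 4.2 now provides distinct points $x^k\in\mathbb R^n$, where $n=r+m-1<2m$, and quadratics $Q_1,\dots,Q_{m-1}$ with Hessian spectra in $[1,a]$. Set $\omega_k=\omega$ for inward steps and $\omega_k=\Lambda$ for outward steps. Define
$$u^k:=\frac{x^{k+1}-\omega_kx^k}{1-\omega_k},\qquad\text{so that}\qquad s^k=(1-\omega_k)(u^k-x^k). \tag{16}$$
We call $\max_k\|u^k\|/\|x^k\|$ the *defect*. On outward steps, $y^{k+1}=\Lambda y^k$. On inward steps,
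$$\|y^{k+1}-\omega y^k\|\le\big(|\bar\omega-\omega|+\pi/(2K)\big)\|y^k\|.$$
The defect can therefore be made arbitrarily small by taking first $T$ large and then $\eta$ small.

It remains to construct $F_m$. Fix a $C^\infty$ function $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

### 5.3 Attracting cycles

**Theorem 5.2.** *Fix $\delta,\rho\in(0,1)$, $\mu>0$ and $\kappa>1$. Let $q$ be an integer with*
$$1\le q\le m\tau(\kappa)-\min\{1,D\}.$$
*There are $m$ objectives of class $C^\infty$ in fewer than $2m$ variables, satisfying Assumption 2.1 with $\kappa_i=\kappa$, for which the steepest descent method with $m_k=q$ has an attracting cycle.*

*Proof.* Take $a=\kappa$, $\zeta=0$ and $J=1$. As $\omega\downarrow2\delta-1$, we have $\beta\to\delta$, and the right side of (II) tends to $D(\kappa-1)/(\kappa+D)<D$. The right side of (I) is less than one. We can thus fix a nonzero $\omega\in(2\delta-1,1)$ such that (I) or (II) holds and
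$$1-\omega<2(1-\delta)<(1-\omega)/\rho.$$
For a large integer $h$, put $\ell:=(1-\omega)/(\mu\rho^h)$ and $\Lambda:=1-\mu\ell$. The intended stepsizes $\alpha_k:=(1-\omega_k)/\ell$ are $\mu$ on outward steps and $\mu\rho^h$ on inward steps.

*The last objective.* Put $\varrho:=(1-|\omega|)/4$. By (14), the balls with centers $x^k$ and radii $\varrho\|x^k\|$ are disjoint for large $h$ and small $\eta$. For $\epsilon\in(0,1/2)$, let $\epsilon_k=\epsilon\omega$ on inward steps and $\epsilon_k=0$ on outward steps. Define $F_m(x):=\ell\big(\frac12\|x\|^2+\psi(x)\big)$, where
$$\psi(x):=\sum_k\chi\Big(\frac{\|x-x^k\|}{\varrho\|x^k\|}\Big)\Big(\frac{\epsilon_k}2\|x-x^k\|^2-(u^k)^\top(x-x^k)\Big).$$
If the defect is at most $\epsilon$, the product rule gives $\|\nabla^2\psi\|\le C\epsilon$, with $C$ depending only on $\chi$ and $\omega$. Fix $\epsilon$ so small that $1+C\epsilon\le\kappa(1-C\epsilon)$ and
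$$(1-\omega)(1+C\epsilon)<2(1-\delta)<(1-\omega)(1-C\epsilon)/\rho. \tag{17}$$
Then fix $h$ and $\eta$ so that Lemmas 5.2 and 4.2 apply, the balls are disjoint, and the defect is at most $\epsilon$. The function $F_m$ satisfies Assumption 2.1 with $\kappa_m=\kappa$, and (16) gives $-\nabla F_m(x^k)=s^k/\alpha_k$.

*The direction.* Set $F_i:=RQ_i$ for $i<m$. By property 1 of Lemma 4.2, for large $R$ the vector $d=-\nabla F_m(x)$ satisfies
$$\nabla F_i(x)^\top d<\nabla F_m(x)^\top d\qquad(i<m)$$
at each $x^k$, and hence nearby. This $d$ minimizes the $m$th function in (3), and that function attains the maximum at $d$. Thus $d_{\rm sd}(x)=-\nabla F_m(x)$ near each $x^k$.

*The stepsize.* At an outward step, $q$ objectives strictly pass the first trial, by property 2. Consider an inward step. By (17), $F_m$ strictly passes the trial stepsize $\mu\rho^h$ and fails all earlier ones. At least $q-1$ other objectives strictly pass this trial, and by property 3 none passes an earlier one. So the algorithm selects $\alpha_k$. These are finitely many strict inequalities, so it makes the same choice near $x^k$.

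*Attraction.* Near $x^k$, the iteration is the affine map
$$x\mapsto x^{k+1}+\big(1-\alpha_k\ell(1+\epsilon_k)\big)(x-x^k).$$
The scalar factor is $\Lambda$ on outward steps and $\omega(1-(1-\omega)\epsilon)$ on inward steps. Since $|\Lambda||\omega|^K\le1$, the product over each block has absolute value less than one. The return map is therefore a local contraction. Finally, $d_{\rm sd}(x^k)\ne0$, so no $x^k$ is critical. □

For the Newton method, we also have to prescribe the Hessians at the vertices. A standard slowly varying cutoff allows this.

**Lemma 5.3.** *Let $Q$ be a quadratic with Hessian $A$, let $x^0,\dots,x^{N-1}$ be distinct, and let $H_0,\dots,H_{N-1}$ be symmetric. Suppose that $A$ and all $H_k$ have spectrum in $[a_1,a_2]$. For each $\epsilon>0$, there is a $C^\infty$ function $\tilde Q$ that has the same value and gradient as $Q$ at each $x^k$, has Hessian $H_k$ near $x^k$, and has Hessian spectrum in $[a_1-\epsilon,a_2+\epsilon]$ everywhere.*

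*Proof.* Choose disjoint balls of radius $\varrho$ around the points. For $t\in(0,1)$, put $\chi_k(x):=\chi\big((\|x-x^k\|/\varrho)^t\big)$ and
$$\tilde Q(x):=Q(x)+\frac12\sum_k\chi_k(x)\,(x-x^k)^\top(H_k-A)(x-x^k).$$
We have $\chi_k=1$ near $x^k$. Uniformly in $x$, the gradient of $\chi_k$ is $O(t/\|x-x^k\|)$ and its Hessian is $O(t/\|x-x^k\|^2)$. Hence $\nabla^2\tilde Q=(1-\chi_k)A+\chi_kH_k+O(t)$ on the $k$th ball. It suffices to take $t$ small. □

**Theorem 5.3.** *Fix $\delta,\rho\in(0,1)$ and $\kappa>2$. Let $q$ be an integer with*
$$1\le q\le m\tau(\kappa-1)-\min\Big\{1,\frac{\kappa D}{\kappa-2}\Big\}.$$
*There are $m$ objectives of class $C^\infty$ in fewer than $2m$ variables, satisfying Assumption 2.1 with $\kappa_i=\kappa$, for which the Newton method with $m_k=q$ has an attracting cycle.*

*Proof.* Take $\zeta=1$, $a\in(2,\kappa)$ and $\Lambda=1-a$. If the minimum in the statement equals one, then (I) holds for $a$ close to $\kappa$, and we take $\omega=-1/2$.

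Otherwise $D<1$, so $\delta<1/2$. As $a\uparrow\kappa$ and $\omega\downarrow2\delta-1$, we have $\beta\to\beta_0:=\kappa D/(\kappa D+\kappa-2)$. The right side of (II) tends to
$$\frac{(\kappa-1)D+\beta_0}{\kappa-1+D}<D+\frac{\kappa D}{(\kappa-1)(\kappa-2)}<\frac{\kappa D}{\kappa-2}.$$
So we can fix $a$ and $\omega\in(2\delta-1,0)$ for which (II) holds.

Let $Q_m(x):=\frac a2\|x\|^2$. By (16),
$$-\nabla Q_m(x^k)=\frac{a}{1-\omega_k}s^k-au^k,\qquad\frac a{1-\omega_k}\in[1,a]. \tag{18}$$
There is a symmetric matrix of norm $a\|u^k\|/\|s^k\|$ that maps $s^k$ to $-au^k$, namely a multiple of a reflection or of the identity. Adding $\frac a{1-\omega_k}I$ to it gives a symmetric $H_k$ with $H_ks^k=-\nabla Q_m(x^k)$.

Fix $\epsilon>0$ with $a+2\epsilon\le\kappa(1-2\epsilon)$. The ratios $\|u^k\|/\|s^k\|$ tend to zero with the defect. Hence, for large $J$ and small $\eta$, every $H_k$ has spectrum in $[1-\epsilon,a+\epsilon]$. In case (II), (18) and $1-\omega<2(1-\delta)$ also show that, for small defect, $Q_m$ strictly passes every inward step. In both cases, at least $q$ of $Q_1,\dots,Q_m$ strictly pass each $s^k$.

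Apply Lemma 5.3 to $Q_m$ with the matrices $H_k$, and to every other $Q_i$ with the identity at each vertex. Set $F_m:=\tilde Q_m$ and $F_i:=R\tilde Q_i$ for $i<m$. Assumption 2.1 holds with $\kappa_i=\kappa$, and the tests of the steps $s^k$ are unchanged.

Near $x^k$, the function $F_m$ agrees with a quadratic whose minimizer is $x^{k+1}$. Thus $d=x^{k+1}-x$ minimizes the $m$th function in (3). At $x=x^k$, the other functions in (3) take the values
$$R\big(\nabla Q_i(x^k)^\top s^k+\tfrac12\|s^k\|^2\big)$$
at this $d$. By property 1 of Lemma 4.2, these are strictly smaller than the $m$th value when $R$ is large. By continuity, $d_{\rm N}(x)=x^{k+1}-x\ne0$ for $x$ near $x^k$, and the unit step is accepted there. One iteration therefore maps a whole neighborhood of $x^k$ to $x^{k+1}$. □

A small stopping tolerance does not remove these cycles. Replacing $F(x)$ by $t^2F(x/t)$ preserves the Hessian bounds, multiplies each run by $t$, and multiplies $\theta_{\rm sd}$ and $\theta_{\rm N}$ along it by $t^2$.

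**Corollary 5.1.** *Fix $\delta,\rho,\mu$, a bound $\kappa>1$ and a fraction $t\in(0,1]$. Use $m_k=\lceil tm\rceil$, and consider all problems satisfying Assumption 2.1 with $\kappa_i\le\kappa$, for arbitrary $m$ and $n$.*

*(a) Every run of the steepest descent method converges if and only if $t\ge\tau(\kappa)$.*

*(b) Every run of the Newton method converges if and only if $\kappa\le2$ or $t\ge\tau(\kappa-1)$.*

*Proof.* Sufficiency follows from Theorems 4.1 and 5.1. If the stated condition fails, then $q=\lceil tm\rceil$ satisfies the hypothesis of Theorem 5.2 or 5.3 for all large $m$. □

## 6 Other acceptance rules

A quorum treats all objectives alike. More generally, let $\mathcal W$ be a nonempty family of subsets of $\{1,\dots,m\}$. Modify Step 4 so that a trial is accepted when all objectives in some $S\in\mathcal W$ pass.

**Theorem 6.1.** *Fix $\delta,\rho,\mu$ and $\kappa_1,\dots,\kappa_m$. Every run of the modified algorithm converges, for all dimensions, problems and directions satisfying Assumptions 2.1 and 2.2, if and only if there is $v\in\Delta$ such that*
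$$\sum_{i\in S}v_i\ge\sum_{i=1}^mv_i\tau(\kappa_i)\qquad\text{for all }S\in\mathcal W. \tag{19}$$

*Proof.* Suppose that (19) holds, and write $v(S)=\sum_{i\in S}v_i$. By Lemma 4.1 with $\zeta=0$, a step passed by all members of $S$ decreases $\sum_iv_iw_iF_i$ by at least
$$\Big(v(S)-\sum_iv_i\tau_i+c\,(1-v(S))\Big)\|s^k\|^2.$$
This coefficient is positive both when $v(S)<1$ and when $v(S)=1$. The family $\mathcal W$ is finite, and Lemma 3.1 holds with $L_{(m)}$. The proof of Theorem 4.1 therefore applies.

If no such $v$ exists, the minimax theorem gives a convex combination $\pi$ of indicator vectors of members of $\mathcal W$ with $\pi_i<\tau(\kappa_i)$ for all $i$. The proof of Theorem 4.2, with $S_j\in\mathcal W$, then produces a cycle. □

Thus a rule of this kind is convergent on the whole class only when, on each problem, it decreases a fixed weighted sum of the objectives. The algorithm does not need to know the weights.

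## 7 Examples

**The parameters used in [7].** By Corollary 5.1, for $\kappa>1$ the quorum $\lceil m/2\rceil$ guarantees convergence of steepest descent for all $m$ exactly when $\delta\ge\kappa/(\kappa+1)$. For the Newton method with $\kappa>2$, the condition is $\delta\ge1-1/\kappa$.

The experiments in [7] use $\delta=10^{-4}$, for which $1-\tau(\kappa)=1/(9999\kappa+1)$. If $m\ge9999\kappa+1$, one objective may safely fail at each iteration. If $\kappa>1$ and $2\le m\le9998\kappa$, Theorem 5.2 gives an attracting cycle for every $q<m$. In this range some safeguard is necessary, even for strongly convex problems.

**The cost of the safeguard.** When the quorum suffices, the safeguard can slow the method by an arbitrarily large factor. Let $m\delta>1$, $L\ge1$, $p=(4,0)^\top$ and $x^0=(2,1)^\top$, and take
$$F_i(x)=\tfrac12\|x-p\|^2\quad(i<m),\qquad F_m(x)=\tfrac L2\|x\|^2.$$
Run the steepest descent method with $m_k=m-1$. Lemma 3.1 gives $\alpha_k\ge\underline\alpha:=\min\{\mu,2\rho(1-\delta)\}$. In (7), the coefficient is at least $m\delta-1$, while $\Phi\ge0$ and $\Phi(x^0)\le5m$. Hence at most
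$$\frac{20m}{(m\delta-1)\underline\alpha^2}$$
iterations have $\|d^k\|\ge1/2$. This bound is independent of $L$.

Now consider any sequence of positive steps along $d_{\rm sd}$ that keeps $F(x^k)\le F(x^0)$. This includes the monotone method and Algorithms 3, 4 and 6 of [7]. Let $B$ be the closed disc of radius $1/2$ around $x^0$. On $B$, all gradients have second entry at least $1/2$, so
$$1/2\le\|d_{\rm sd}(x)\|\le\|x-p\|<3.$$
Also, $x^\top(p-x)>0$ on $B$, so $p-x$ is not a descent direction for $F_m$. Thus $\lambda_m>0$ in (4), and $\nabla F_m(x)^\top d_{\rm sd}(x)=-\|d_{\rm sd}(x)\|^2$.

If $x^K$ is the first iterate outside $B$ and $\ell:=\sum_{k<K}\|s^k\|>1/2$, then
$$0\ge F_m(x^K)-F_m(x^0)=\sum_{k<K}\Big(\frac L2\|s^k\|^2-\|d^k\|\,\|s^k\|\Big)\ge\frac{L\ell^2}{2K}-3\ell.$$
Each of these methods therefore needs more than $L/12$ iterations to reach $\|d^k\|<1/2$. This comparison keeps the direction fixed; rescaling the gradients, as in [1], is a different remedy.

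## 8 Conclusion

On smooth strongly convex problems, counting the objectives that pass the Armijo test is enough to ensure convergence, provided that the count reaches $\sum_i\tau(\kappa_i)$. This threshold is exact for the directions of [7]. Under a common bound $\kappa>1$, we also found the exact required fraction for the steepest descent and Newton methods.

For these two directions and a fixed $m$, our theorems may leave one integer quorum undecided, namely one lying within $\min\{1,D\}$ of the steepest descent threshold or within $\min\{1,\kappa D/(\kappa-2)\}$ of the Newton threshold. Our counterexamples also use a dimension that grows with $m$, and the thresholds in a fixed dimension remain open.

## References

[1] J. Chen, L. Tang, and X. Yang. A Barzilai-Borwein descent method for multiobjective optimization problems. arXiv:2204.08616, 2022.

[2] J. Fliege, L. M. Graña Drummond, and B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM J. Optim.*, 20(2):602–626, 2009.

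[3] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51(3):479–494, 2000.

[4] J. Fliege, A. I. F. Vaz, and L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*, 34(5):949–959, 2019.

[5] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[6] J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica*, 47(3):627–636, 1979.

[7] K. Mita, E. H. Fukuda, and N. Yamashita. Nonmonotone line searches for unconstrained multiobjective optimization problems. *J. Global Optim.*, 75:63–90, 2019.

[8] I. F. D. Oliveira and R. H. C. Takahashi. An incremental descent method for multi-objective optimization. arXiv:2105.11845, 2021.

[9] M. E. Pinheiro and G. N. Grapiglia. Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints. arXiv:2411.09466, 2024.
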